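\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}

\title{Reproducible Learning Costs $d$ Parameters per Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crook, Morgan, Pauly and Roggenbach model a learner as a computable function from training data to partial classifiers, and ask when a learner meeting given criteria exists and can be computed. We show that the answer is a matter of size. A model with $\lfloor n/2\rfloor+1$ real parameters can fit any $n$ distinct labelled points in $\R^d$, but a learner doing so needs $\lfloor n/2\rfloor d$ parameters, and one more suffices. The lower bound holds for every o-minimal model, however its parameters depend on the data. More generally, exact training with at most $r$ possible outcomes per training set takes $\Theta(n+nd/r)$ parameters. We also compute, for any computable model, a learner meeting all satisfiable criteria by ensembles of nearly optimal size.
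\end{abstract}

\section{Introduction}

Machine Learning (ML) models are routinely given far more parameters than it takes to fit their training data. But a small model may fit the data without being obtainable in a dependable way. This matters for verification. Verifying the outcome of one training run says little about the training procedure if a second run on the same data, rounded differently, can return another classifier.

Crook, Morgan, Pauly and Roggenbach \cite{crook} use computable analysis to make such issues precise. Their \emph{classifiers} either assign a colour to an input or give no answer. Their \emph{learners} are computable functions from training sets to classifiers. Being a function, a learner is reproducible: its result depends on the data, and not on the approximations through which it reads them. They close by asking whether, given criteria for the classifiers, some learner is guaranteed to meet them, and whether it can be computed. We take this up in three forms:
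\begin{itemize}
\item How large must a model be for a learner to reproduce the training labels with it?
\item How much is saved by allowing several possible outcomes of training?
\item For arbitrary criteria, how large an ensemble does a learner need?
\end{itemize}

Our main result answers the first two questions for \emph{tame} models, a class which includes the usual neural architectures with unbounded weights. With $p$ parameters, a learner cannot guarantee more than
\[
\lceil n/2\rceil+\lfloor p/d\rfloor
\]
correct labels on $n$ distinct points of $\R^d$. A constant classifier already gets $\lceil n/2\rceil$ labels right, so each further label costs $d$ parameters, which is the cost of storing the point. This is optimal up to a single parameter. As a consequence, \emph{every} algorithm which fits all such training sets returns at least $\lfloor n/2\rfloor d/p$ different classifiers on one of them. That trade-off is optimal up to a constant factor for $p\geq n+1$.

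We do not assume that the parameters depend continuously on the data, and for a learner they need not. Topological arguments on a fixed compact family of training sets give nothing here, since on such a family a finite model suffices. Instead we find places and directions at which no member of the model can have many decision boundaries, and deform training points there until two of opposite colour collide.

For the third question, suppose that the criteria can be met by a model with $p$ parameters at $b$ bits of precision. We compute a learner meeting them with a vote of $pdb^2$ members of the model, up to logarithmic factors and regardless of the amount of data. A lower bound matches this up to logarithmic factors. All our bounds concern the worst case, and we make no claims about running time.

Section \ref{sec:background} fixes the notions we use. Sections \ref{sec:labels}, \ref{sec:algorithms} and \ref{sec:criteria} treat the three questions in turn, and each ends with the related literature. Section \ref{sec:musings} examines our hypotheses.

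\section{Computing with classifiers and families of classifiers}
\label{sec:background}

An algorithm receives real data through a \emph{name}, a stream of increasingly good approximations. Each piece of its output rests on finitely many of these, and this is the only feature of computation that our lower bounds use. See \cite{weihrauch,pauly} for computable analysis and \cite{dries} for o-minimality.

\subsection*{The formal notions}

We use the colours $\two=\{0,1\}$, and $\bot$ for the absence of an answer. As in \cite{crook}, a \emph{classifier} on $\mathbf X\subseteq\R^d$ is some $f\in\mathcal C(\mathbf X,\two_\bot)$. It amounts to two disjoint open sets $f^{-1}(0)$ and $f^{-1}(1)$. A \emph{learner} is a computable map $L:(\mathbf X\times\two)^*\to\mathcal C(\mathbf X,\two_\bot)$. Equivalently, $L(S)(x)=c$ is semidecidable in $S$, $x$ and $c\in\two$. Until Section \ref{sec:criteria}, $\mathbf X=\R^d$.

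For $n\geq2$, let $\mathcal D_n$ be the space of training sets consisting of $n$ pairwise distinct labelled points. A name of $S\in\mathcal D_n$ lists the labels and, for each $k$, a vector in $2^{-k}\mathbb Z^{nd}$ at sup-distance at most $2^{-k}$ from the tuple of points. A classifier $f$ \emph{reproduces} $(x,c)$ if $f(x)=c$, and it \emph{fits} $S$ if it reproduces all of $S$.

We call a map $L$ from $\mathcal D_n$ to classifiers \emph{continuous} if $\{(S,x)\mid L(S)(x)=c\}$ is open for both $c\in\two$. Learners are continuous, even if they use an oracle. Continuity implies:
\begin{equation}\label{eq:persist}
\text{if $L(S)$ gives colour $c$ to all of a compact set, so does $L(S')$ for $S'$ near $S$.}
\end{equation}

\begin{definition}
A \emph{tame model} is a family $(f_\theta)_{\theta\in\Theta}$ of classifiers such that $\Theta$ and the two sets $\{(\theta,x)\mid f_\theta(x)=c\}$ are definable in some o-minimal expansion of the real field. Its \emph{number of parameters} is $\dim\Theta$.
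\end{definition}

Fixed architectures built from arithmetic, comparisons and the exponential function are tame; see \cite{kratsios} for a catalogue. The dimension of $\Theta$ is at most the number of weights, and finitely many discrete choices cost nothing. We need four facts about definable sets.
\begin{enumerate}
\item[(O1)] Projections do not raise dimension. A family over $\Theta$ with fibres of dimension at most $a$ has dimension at most $\dim\Theta+a$. For $Z\neq\emptyset$ we have $\dim(\cl Z\setminus Z)<\dim Z$ \cite[Chapter 4]{dries}. In particular, a definable subset of a definable manifold is nowhere dense if it has smaller dimension.
\item[(O2)] If $Z\subseteq\Theta\times\R^d$ has open fibres, then $\Theta$ has a finite definable partition into sets $\Theta'$ with $Z\cap(\Theta'\times\R^d)$ open in $\Theta'\times\R^d$ \cite[Chapter 6, \S2]{dries}.
\item[(O3)] Every closed definable set is the zero set of a definable $C^2$ function on the ambient Euclidean space \cite[Theorem C.11]{driesmiller}.
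\item[(O4)] A definable $C^1$ function $\R^d\to\R$ has finitely many critical values, as it is constant on each cell of a $C^1$ cell decomposition of its critical set.
\end{enumerate}

\begin{example}\label{ex:relu}
Colour $x$ by the sign of $a_0+\sum_{j=1}^n a_j\max(0,\langle w,x\rangle-t_j)$. This ReLU network is a tame model with $d+2n+1$ parameters. It can fit every $S\in\mathcal D_n$: pick $w$ separating the points, and interpolate on the line. Suitable weights can even be computed, by testing all rational ones in parallel. Which test succeeds first depends on the name of $S$, so this procedure is not a learner.
\end{example}

\section{Learners and the labels they reproduce}
\label{sec:labels}

We begin with a learner that simply stores points.

\begin{proposition}\label{prop:store}
For each $q\geq1$ there is a learner with values in a tame model with $qd+1$ parameters which reproduces at least $\min(n,\lceil n/2\rceil+q)$ labels of every $S\in\mathcal D_n$.
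\end{proposition}
\begin{proof}
Let $c$ be the less frequent label, with $c=1$ in case of a tie. If $c$ does not occur, return the constant $1-c$. Otherwise take as centres the first $q$ points labelled $c$, or all of them if there are fewer. Let $\sigma$ be half the least distance from a centre to a point labelled $1-c$. Answer $c$ at distance less than $\sigma$ from the set of centres, and $1-c$ at distance greater than $\sigma$.
\end{proof}

To show that nothing does better, fix a tame model with $p$ parameters. Put $q=\lfloor p/d\rfloor$ and $A_\theta=f_\theta^{-1}(1)$.

\subsection{Directions in which there is no boundary}

There is a definable family of $C^2$ functions $g_\theta:\R^d\to[0,\infty)$ with $A_\theta=\{g_\theta>0\}$. To obtain it, apply (O3), for each piece $\Theta'$ from (O2), to the closure of $\{(\theta,x)\mid\theta\in\Theta',\,x\notin A_\theta\}$, and square the result. Define
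\begin{align*}
G_\theta&=\{(x,\nabla g_\theta(x)/|\nabla g_\theta(x)|)\mid x\in A_\theta,\ \nabla g_\theta(x)\neq0\},\\
N_\theta&=\{(x,\pm e)\mid (x,e)\in\cl G_\theta,\ x\notin A_\theta\}.
\end{align*}
The definable family $N_\theta\subseteq\R^d\times S^{d-1}$ records boundary points of $A_\theta$ with their normal directions. Up to the sign, $N_\theta$ lies in $\cl G_\theta\setminus G_\theta$, so $\dim N_\theta\leq d-1$. The ambient space has dimension $2d-1$. This codimension $d$ is the source of our factor $d$.

\begin{lemma}\label{lem:sites}
Let $m>q$. There are $z_1,\dots,z_m\in\R^d$, unit vectors $e_1,\dots,e_m$ and $\rho\in(0,1)$ such that the balls $\overline B(z_i,\rho)$ are disjoint, and each $N_\theta$ meets at most $q$ of the sets
\[
W_i=\overline B(z_i,\rho)\times\{e\in S^{d-1}\mid |e-e_i|\leq\rho\}.
\]
\end{lemma}
\begin{proof}
Since $p<(q+1)d$, the definable set $Z=\bigcup_\theta N_\theta^{\,q+1}$ satisfies
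\[
\dim Z\leq p+(q+1)(d-1)<(q+1)(2d-1).
\]
It is thus nowhere dense in $(\R^d\times S^{d-1})^{q+1}$. The tuples $((z_i,e_i))_{i\leq m}$ having a subtuple in $\cl Z$ then form a closed nowhere dense set. Choose a tuple outside it with distinct $z_i$. For small $\rho$, the product $W_1\times\dots\times W_m$ is still outside it.
\end{proof}

We call $i$ a \emph{site}, and say that it is \emph{free} for $\theta$ if $N_\theta\cap W_i=\emptyset$. The \emph{height} of a point $x$ at site $i$ is $\langle x-z_i,e_i\rangle$. At a free site, points of colour $1$ can be lowered without losing their colour. Put $C=2/\rho$.

\begin{lemma}\label{lem:flow}
If $i$ is free for $\theta$, there is a continuous map
\[
\Phi:(A_\theta\cap B(z_i,\rho/2))\times[0,\rho^2/8]\to A_\theta
\]
with $\langle\Phi(x,t)-x,e_i\rangle=-t$ and $|\Phi(x,t)-x|\leq Ct$.
\end{lemma}
\begin{proof}
Write $g=g_\theta$, $e=e_i$ and $\nu=\nabla g/|\nabla g|$. By (O4), $\nu$ is defined wherever $g$ is positive and small enough. There is $\delta>0$ such that $|\nu(x)\pm e|>\rho$ for all $x\in\overline B(z_i,\rho)$ with $0<g(x)\leq\delta$. Otherwise, a sequence of counterexamples with $g\to0$ would accumulate to give an element of $N_\theta\cap W_i$.

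At these points, the projection $P=e-\langle e,\nu\rangle\nu$ satisfies
\[
\langle P,e\rangle=|P|^2=\tfrac14|\nu-e|^2|\nu+e|^2\geq\rho^2/2,
\]
because $|\nu-e|^2+|\nu+e|^2=4$. Take a smooth $\chi:\R\to[0,1]$ which is $1$ below $\delta/3$ and $0$ above $\delta/2$. Then
\[
V=-\chi(g)\,P/|P|^2-(1-\chi(g))\,e
\]
is a $C^1$ vector field on $A_\theta\cap B(z_i,\rho)$, with $|V|\leq C$ and $\langle V,e\rangle=-1$. Where $g<\delta/3$, it is orthogonal to $\nabla g$.

Hence $g\geq\min(g(x),\delta/3)$ along the trajectory starting at $x$. Up to time $\rho^2/8$, a trajectory starting in $B(z_i,\rho/2)$ also stays in $\overline B(z_i,3\rho/4)$. It thus remains in a compact subset of the domain of $V$, and exists for that long. Let $\Phi$ be the flow.
\end{proof}

\subsection{Forcing a collision}

We want to lower training points continuously in the training set. The difficulty is that the flows for nearby training sets can be unrelated, and an average of two of them need not preserve any colour. We run them one after another instead, in an order which ensures that each is defined on everything its predecessors can produce.

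\begin{theorem}\label{theo:main}
Let $L$ be a continuous map from $\mathcal D_n$ to classifiers, with values in a tame model with $p$ parameters. Then there is $S\in\mathcal D_n$ such that $L(S)$ reproduces at most $\lceil n/2\rceil+\lfloor p/d\rfloor$ labels of $S$.
\end{theorem}
\begin{proof}
Let $m=\lfloor n/2\rfloor$. We may assume $m>q$, and take sites from Lemma \ref{lem:sites}. Put $D=m(d-1)$, and fix $0<\varepsilon\leq\rho^2/8$ with $\varepsilon(\sqrt d+1+(D+1)C)<\rho/2$.

\emph{The training sets.} Identify each $e_i^\perp$ isometrically with $\R^{d-1}$. For $u=(u_1,\dots,u_m)$ in the cube $Q=([-1,1]^{d-1})^m\subseteq\R^D$, put
\[
x_i(u)=z_i+\varepsilon\bigl(u_i+(1-|u_i|_\infty)e_i\bigr).
\]
For $d=1$, the cube is a point and $|u_i|_\infty=0$. We have $0<|x_i(u)-z_i|\leq\varepsilon\sqrt d$. Let $S(u)$ consist of the pairs $(z_i,0)$, $(x_i(u),1)$, and of one fixed distant point if $n$ is odd.

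Suppose that the theorem fails. Then for every $a\in Q$, the classifier $L(S(a))=f_{\theta(a)}$ reproduces both labels at more than $q$ sites. One of these sites, $i(a)$, is free for $\theta(a)$. Let $\Phi_a$ be the corresponding flow. No regularity of these choices is needed.

\emph{Ordering the flows.} We construct a finite list of relatively open sets $U_1,\dots,U_J$ covering $Q$, with points $a_j\in Q$ and compact sets $K_j^-$. Writing $i_j=i(a_j)$ and $K_j=\Phi_{a_j}(K_j^-\times[0,\varepsilon])$, they will satisfy:
\begin{enumerate}
\item[(a)] $K_j^-\subseteq A_{\theta(a_j)}\cap B(z_{i_j},\rho/2)$, and $x_{i_j}(u)\in K_j^-$ for $u\in U_j$.
\item[(b)] If $l<j$, $i_l=i_j$ and $U_l\cap U_j\neq\emptyset$, then $K_l\subseteq K_j^-$.
\item[(c)] For $u\in\cl U_j$, the classifier $L(S(u))$ gives colour $1$ to $K_j$ and colour $0$ to $z_{i_j}$.
\end{enumerate}
The list is built in rounds $t=0,\dots,D$. The sets $K_j$ of round $t$ will lie within $\varepsilon(\sqrt d+1+(t+1)C)$ of $z_{i_j}$. Each round also produces a finite set $E_t\subseteq\R$, disjoint from the earlier ones.

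Let $Q_t$ be the compact part of $Q$ not covered before round $t$. For $a\in Q_t$, choose a closed ball inside $A_{\theta(a)}$ around $x_{i(a)}(a)$, of positive radius at most $\varepsilon$. Let $K^-(a)$ be its union with all earlier $K_l$ for which $i_l=i(a)$ and $a\in\cl U_l$. By (c), $K^-(a)\subseteq A_{\theta(a)}$. It lies within $\varepsilon(\sqrt d+1+tC)$ of $z_{i(a)}$. So $K(a)=\Phi_a(K^-(a)\times[0,\varepsilon])$ is defined, is a compact subset of $A_{\theta(a)}$, and obeys the required bound.

Using \eqref{eq:persist}, choose an open axis-parallel box $O(a)\subseteq\R^D$ around $a$, with endpoints outside $E_0\cup\dots\cup E_{t-1}$, so small that the following hold. For $u\in Q\cap\cl O(a)$, the point $x_{i(a)}(u)$ lies in $K^-(a)$, and $L(S(u))$ gives colour $1$ to $K(a)$ and colour $0$ to $z_{i(a)}$. Moreover, $O(a)$ misses every earlier $U_l$ with $a\notin\cl U_l$.

Finitely many boxes $O(a^1),O(a^2),\dots$ cover $Q_t$. Let $E_t$ be the set of their endpoints. Append to the list the pairwise disjoint sets
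\[
(Q\cap O(a^s))\setminus\bigcup_{s'<s}\cl O(a^{s'}),
\]
each with the point $a^s$ and the set $K^-(a^s)$. Conditions (a) and (c) are immediate. In (b), the index $l$ must come from an earlier round, and the choice of the box gives $a_j\in\cl U_l$, so $K_l\subseteq K_j^-$.

A point of $Q_t$ that remains uncovered lies on the boundary of one of the boxes, so it has a coordinate in $E_t$. As $E_0,\dots,E_D$ are disjoint and there are only $D$ coordinates, nothing is left after round $D$.

\emph{Running the flows.} Choose continuous $\lambda_j:Q\to[0,1]$, with closed support inside $U_j$, such that $\max_j\lambda_j=1$ everywhere. Start with $y_i(u)=x_i(u)$. For $j=1,\dots,J$ in turn, and for $u\in U_j$, replace $y=y_{i_j}(u)$ by
\[
\Phi_{a_j}\bigl(y,\ \lambda_j(u)\,\langle y-z_{i_j},e_{i_j}\rangle\bigr).
\]
This removes the fraction $\lambda_j(u)$ of the height, so heights stay in $[0,\varepsilon]$. Before step $j$, the point $y$ is either $x_{i_j}(u)$, or lies in $K_l$ for some $l<j$ with $i_l=i_j$ and $u\in U_l$. By (a) and (b) it lies in $K_j^-$. So the step is defined, and its result lies in $K_j$. The step preserves continuity in $u$, since it changes nothing outside the support of $\lambda_j$.

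After the last step, let $w_i(u)$ be the orthogonal projection of $(y_i(u)-z_i)/\varepsilon$ to $e_i^\perp$. If $|u_i|_\infty=1$, then $x_i(u)$ has height $0$ and never moves, so $w_i(u)=u_i$. Thus each coordinate of the continuous map $w:Q\to\R^D$ equals $-1$ and $1$ on the two corresponding faces of $Q$. By the Poincar\'e--Miranda theorem, $w(u)=0$ for some $u$ (trivially so if $D=0$).

Pick $j$ with $\lambda_j(u)=1$, and let $i=i_j$. From step $j$ on, $y_i(u)$ has height $0$. Together with $w_i(u)=0$, this makes its final position $z_i$. But the final position lies in $K_l$ for the last $l$ with $i_l=i$ and $u\in U_l$. By (c), $L(S(u))$ gives both colours to $z_i$, a contradiction.
\end{proof}

\paragraph*{Memorisation in the ML literature}
The closest classical result is Sontag's \cite{sontag}: a definable family with $p$ parameters cannot shatter all sets of more than $2p+1$ points in general position. Lemma \ref{lem:sites} is a dimension count of the same kind, applied to normal directions as well as positions. Theorem \ref{theo:main} shows that for a learner the capacity falls to at most $2p/d+1$. The idea behind Lemma \ref{lem:flow} is that of non-characteristic deformation \cite{kashiwara}.

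The order $nd$ also appears in the law of robustness of Bubeck and Sellke \cite{bubeck}; see also \cite{gao,vonberg}. Those bounds come from requiring the \emph{classifier} to be quantitatively robust, which we do not. Lower bounds for parameters chosen continuously, via the Borsuk--Ulam theorem, go back to DeVore, Howard and Micchelli \cite{devore}. Section \ref{sec:musings} explains why that method does not reach learners. Networks that exist but cannot be computed are exhibited for inverse problems in \cite{colbrook}.

\section{Training algorithms and their reproducibility}
\label{sec:algorithms}

We now drop the demand that the result is independent of the name.

\begin{definition}
A \emph{training algorithm} for a model on $\mathcal D_n$ computes, from each name of each $S\in\mathcal D_n$, a name of a classifier in the model that fits $S$. The classifiers obtained from the various names of $S$ are its \emph{outcomes} on $S$.
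\end{definition}

Different parameters describing the same classifier count as one outcome. The next proof uses a device suggested in \cite[Section 5]{crook}, which is to give a colour only when all names agree on it.

\begin{theorem}\label{theo:outcomes}
If a tame model with $p$ parameters has a training algorithm on $\mathcal D_n$ with at most $r$ outcomes on every training set, then $rp\geq\lfloor n/2\rfloor d$.
\end{theorem}
\begin{proof}
Write $\Gamma(\pi)$ for the outcome on the name $\pi$. Let $L(S)(x)=c$ if every outcome on $S$ gives colour $c$ to $x$, and $L(S)(x)=\bot$ if there is no such $c$. Then $L(S)$ fits $S$. The values of $L$ lie in the tame model of unanimous votes of $r$ members, which has $rp$ parameters.

Suppose that $L$ is not continuous. Then there are $(S_k,x_k)\to(S,x)$ with $L(S)(x)=c\in\two$, and names $\pi_k$ of $S_k$ with $\Gamma(\pi_k)(x_k)\neq c$. At each position the names $\pi_k$ take finitely many values. So a subsequence converges to some $\pi$, which is a name of $S$. But $\Gamma(\pi)(x)=c$, and this is an open condition on $(\pi,x)$, a contradiction.

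Theorem \ref{theo:main} now gives $\lceil n/2\rceil+\lfloor rp/d\rfloor\geq n$.
\end{proof}

For even $n=d$, every training algorithm for Example \ref{ex:relu} therefore has at least $d/8$ outcomes on some training set. The theorem also applies to restarts. Suppose that $r$ learners have values in the model, and each training set is fitted by one of them. Running them in parallel until a fit is confirmed gives a training algorithm with at most $r$ outcomes. Restarts already achieve the optimal trade-off:

\begin{proposition}\label{prop:restarts}
For all $n,d,r$ there are $r$ learners with values in a tame model with at most $\lfloor n/2\rfloor+\lfloor nd/r\rfloor+1$ parameters, such that each $S\in\mathcal D_n$ is fitted by one of them.
\end{proposition}
\begin{proof}
Let $m=\lfloor n/2\rfloor$. We use vectors $\ell_{sit}\in\R^d$, for $1\leq s\leq r$, $1\leq i\leq m$ and $1\leq t\leq nd+1$. Let $\delta_{sit}(S)$ be the least value of $|\langle\ell_{sit},x-x'\rangle|$ over distinct points $x,x'$ of $S$.

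Consider the $(nd+1)$-tuples of vectors which, for some common $S$, are each orthogonal to such a difference. They form a semialgebraic set of dimension at most $nd+(nd+1)(d-1)<(nd+1)d$. We can thus fix rational $\ell_{sit}$ such that for every $S$ at most $nd$ of the numbers $\delta_{sit}(S)$ vanish.

Let $\sigma(S)$ be half of the $(nd+1)$-st smallest of these numbers. It is positive and computable. Call an index \emph{small} if $\delta_{sit}\leq\sigma$. At most $nd$ indices are small. Call $s$ \emph{light} if at most $nd/r$ small indices begin with $s$. Being light is semidecidable, and some $s$ is light.

Call $(s,i,t)$ \emph{selected} if $\delta_{sit}\geq\sigma$ and all $(s,i,t')$ with $t'<t$ are small. For each $(s,i)$ some $t$ is selected, and all selected ones but the last are small. Not being selected is semidecidable.

Let $x_1,\dots,x_{m'}$, with $m'\leq m$, be the points carrying the less frequent label $c$, where $c=1$ in case of a tie. The learner $L_s$ gives no answers until it has confirmed that $S\in\mathcal D_n$ and that $s$ is light. Then, with $i$ ranging over $1,\dots,m'$, it sets
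\[
L_s(S)(x)=
\begin{cases}
c&\text{if $|\langle\ell_{sit},x-x_i\rangle|<\sigma/2$ for some $i$ and all its selected $t$,}\\
1-c&\text{if $|\langle\ell_{sit},x-x_i\rangle|>\sigma/2$ for all $i$ and all their selected $t$.}
\end{cases}
\]
The two conditions are exclusive and semidecidable. The first holds at each $x_i$. The second holds at the other training points, since $\delta_{sit}\geq\sigma$ for selected indices.

For light $s$, at most $m+\lfloor nd/r\rfloor$ selected indices occur. Apart from finitely many choices, the classifier is determined by $\sigma$ and by the offsets $\langle\ell_{sit},x_i\rangle$ for these indices. Such classifiers, together with the constant $\bot$, form a semialgebraic model of the stated dimension.
\end{proof}

\begin{corollary}
Let $m=\lfloor n/2\rfloor$. Let $P_r$ be the least number of parameters of a tame model having a training algorithm on $\mathcal D_n$ with at most $r$ outcomes on every training set. Then
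\[
md\leq P_1\leq md+1\qquad\text{and}\qquad\max(m,md/r)\leq P_r\leq m+\lfloor nd/r\rfloor+1.
\]
\end{corollary}
\begin{proof}
Only $P_r\geq m$ remains. If $p<m$, then $\bigcup_\theta(\partial A_\theta)^m$ has dimension at most $p+m(d-1)<md$. So there are $m$ disjoint balls such that no $\partial A_\theta$ meets them all. A training set with both labels in each ball cannot be fitted.
\end{proof}

\paragraph*{Reproducibility in the ML literature}
Counting outcomes is the idea of list replicability \cite{chase,dixon}, where lower bounds are also topological \cite{localbu}. There the variation comes from resampling the data, and the hypotheses returned are typically unrestricted. Here the data stay fixed, and the number of outcomes is traded against the size of the model. Within computable analysis, the index of a successful restart is discrete advice in the sense of Ziegler \cite{ziegler}.

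\section{Computing learners from their criteria}
\label{sec:criteria}

A learner may thus be unable to stay inside a model whose members can meet its criteria. We now let it return ensembles, and count their members. Tameness is not needed for this.

Let $\mathbf X=[0,1]^d$. A \emph{scored model} is a computable $\varphi:[0,1]^p\times\mathbf X\to\R$, where $f_\theta(x)=c$ iff the \emph{margin} $(2c-1)\varphi(\theta,x)$ is positive. A \emph{vote} of $s$ members assigns them nonnegative weights of total at most $1$. It gives colour $c$ to $x$ iff the members doing so have weight above $1/2$. Distances in the two cubes are sup-distances.

A \emph{requirement} is a set $R\in(\mathcal V\wedge\mathcal K)(\mathbf X\times\two)$, that is, a compact set of labelled points given so that distances to it can be computed. A classifier \emph{meets} $R$ if it reproduces all of $R$. A \emph{criterion} is a computable map from training sets to requirements. It may ask for the training labels, for the absence of adversarial examples within a given radius of the training points, and for prescribed colours on safety regions.

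We call $R$ \emph{$b$-feasible}, for an integer $b\geq1$, if there is $\theta$ such that $(2c-1)\varphi(\theta',x')\geq2^{-b}$ whenever $(x,c)\in R$ and $(\theta',x')$ is within $2^{-b}$ of $(\theta,x)$. By compactness, every requirement met by some member is $b$-feasible for some $b$.

\subsection{Thinning out a mixture}

It is easy to compute a mixture of all suitable members from a grid. The task is to make this mixture sparse without losing continuity. Let $\Delta_N$ be the simplex of probability vectors of length $N$. We write $\KL$ for relative entropy, $\TV$ for total variation distance and $I$ for mutual information, and use the inequalities of Pinsker and Fano \cite{cover}.

\begin{lemma}\label{lem:sparse}
Let $A\in\{0,1\}^{M\times N}$ with $M,N\geq3$, and let $K=\ln M\ln N$. From $A$ we can compute a function $\Psi:\Delta_N\to\Delta_N$ such that each $\Psi(\mu)$ has $O(K\ln^2(2K))$ nonzero entries, and $A\Psi(\mu)\geq A\mu-1/4$ in every row.
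\end{lemma}
\begin{proof}
Put $\gamma=1/100$, and let $t\geq1$ be least with $2^t\geq4tK/\gamma^4$. Let $\alpha=\gamma/\ln N$, $\beta=\gamma/(t\ln M)$ and $\kappa=1/(\alpha\beta)=tK/\gamma^2$.

\emph{Smoothing.} With $u$ the uniform distribution, let $T\mu$ be the unique minimiser $\nu\in\Delta_N$ of the strictly convex function
\[
\alpha\KL(\nu\|u)+\beta\ln\Bigl(\frac1M\sum_x\exp\bigl((A\mu-A\nu)_x/\beta\bigr)\Bigr).
\]
Comparison with $\nu=\mu$ gives $(A\mu-AT\mu)_x\leq\beta\ln M+\alpha\KL(\mu\|u)-\alpha\KL(T\mu\|u)$. Summing over $t$ iterations,
\begin{equation}\label{eq:drift}
AT^t\mu\geq A\mu-2\gamma.
\end{equation}
The minimiser is interior. Stationarity reads $\nu\propto\exp(A^{\top}\lambda/\alpha)$, where $\lambda\in\Delta_M$ is given by $\lambda\propto\exp(A(\mu-\nu)/\beta)$. Write $J(\nu,\nu')=\langle\nu-\nu',\ln\nu-\ln\nu'\rangle=\KL(\nu\|\nu')+\KL(\nu'\|\nu)$. For two inputs $\mu,\mu'$, substitution yields
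\begin{equation}\label{eq:monotone}
\alpha J(\nu,\nu')+\beta J(\lambda,\lambda')=(\lambda-\lambda')^{\top}A(\mu-\mu').
\end{equation}

\emph{Few samples of $\mu$ nearly determine $T\mu$.} Let $W,Y$ be finitely valued random variables, and let $\mu$ be a function of $W$. Given $W$, all samples below are independent of each other and of $Y$. Draw $h\sim\mu$, $g\sim\nu$ and $x\sim\lambda$, and put
\[
a=I(g;W\mid Y),\qquad c=I(x;W\mid Y),\qquad\iota=I(x;h\mid Y).
\]
Average \eqref{eq:monotone} over two copies of $W$ that are independent given $Y$. By convexity of $\KL$, the left side is at least $2(\alpha a+\beta c)$. Given $Y$, the right side is twice the difference between the means of $A_{xh}$ under the joint law of $(x,h)$ and under the product of its marginals. By the inequalities of Pinsker and Jensen, its average is at most $2\sqrt{\iota/2}$. Hence $\iota\geq2(\alpha a+\beta c)^2$.

By the chain rule, appending $h$ to $Y$ lowers $c$ by exactly $\iota$, and appending any fresh sample does not raise $a$. Let $a_j,c_j$ be the values after appending $j$ samples of $\mu$. From $0\leq c_{j+1}\leq c_j-2\beta^2c_j^2$ we get $c_j\leq1/(2\beta^2j)$. The next $j$ samples give $2j\alpha^2a_{2j}^2\leq c_j$. Therefore
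\begin{equation}\label{eq:learn}
a_{2j}\leq\kappa/(2j).
\end{equation}

\emph{The range of $T^t$ is small.} Take $Q$ inputs whose images under $T^t$ have pairwise $\TV$-distance above $\gamma$. Let $W$ choose one of them, $\mu$, uniformly. Let $Y$ consist of $2^{i+1}$ samples of $T^i\mu$, for $i=0,\dots,t-1$ in this order. For $i\geq1$, by \eqref{eq:learn} applied to $T^{i-1}\mu$, each sample of $T^i\mu$ adds at most $\kappa/2^i$ to the information about $W$. So $I(W;Y)\leq2\ln N+2\kappa(t-1)\leq2\kappa t$.

One more application of \eqref{eq:learn} gives $\mathbb E\,\KL(T^t\mu\,\|\,\mathbb E[T^t\mu\mid Y])\leq\kappa/2^t\leq\gamma^2/4$. By the inequalities of Markov and Pinsker, the two distributions are within $\gamma/2$ with probability at least $1/2$. In that event, $W$ is recovered from $Y$ by taking the nearest image. Fano's inequality gives $\ln Q\leq4\kappa t+2$. A maximal separated set thus provides rational $\nu^1,\dots,\nu^Q\in\Delta_N$, with $\ln Q=O(Kt^2)$, whose open $\TV$-balls of radius $2\gamma$ cover $T^t(\Delta_N)$.

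\emph{Rounding.} By correlated sampling \cite{kleinberg}, there are jointly distributed $h^q\sim\nu^q$ with $\Pr[h^q\neq h^{q'}]\leq2\TV(\nu^q,\nu^{q'})$ for all $q,q'$. Take $s=O(\ln Q+\ln M)$ independent copies. By Hoeffding's inequality and a union bound, some outcome $(h_j^q)_{j\leq s,\,q\leq Q}$ satisfies:
\begin{enumerate}
\item[(i)] $\frac1s\sum_jA_{x,h_j^q}\geq(A\nu^q)_x-\gamma$ for all $q,x$.
\item[(ii)] If $\TV(\nu^q,\nu^{q'})\leq4\gamma$, then $h_j^q\neq h_j^{q'}$ for at most $9\gamma s$ indices $j$.
\end{enumerate}
Given $\mu$, take weights $w_q\propto\max(0,2\gamma-\TV(T^t\mu,\nu^q))$ of sum $1$, and put
\[
\pi_j(h)=\sum_{q:\,h_j^q=h}w_q,\qquad z(h)=\frac1s\sum_j\max(0,2\pi_j(h)-1).
\]
Each $j$ contributes to at most one $h$, so $z$ has at most $s$ nonzero entries. Also $z\leq\bar\pi:=\frac1s\sum_j\pi_j$. If $w_q>0$, then (ii) shows that $\pi_j(h_j^q)$ is at least $1-9\gamma$ on average over $j$. So $z$ has total mass at least $1-18\gamma$. With (i) and \eqref{eq:drift},
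\[
Az\geq A\bar\pi-18\gamma\geq AT^t\mu-21\gamma\geq A\mu-23\gamma.
\]
Let $\Psi(\mu)$ be $z$ normalised to mass $1$, which only increases $Az$.

Finally, $T$ is computable, being the unique minimiser of a computable function on a simplex. The covering property is semidecidable, and (i) and (ii) are decidable. So suitable $\nu^q$ and $h^q_j$ can be found by search, once and for all.
\end{proof}

\subsection{The size of the ensemble}

\begin{theorem}\label{theo:synthesis}
From a scored model we can compute a function from requirements to classifiers with the following property. For every $b$, it maps each $b$-feasible $R$ to a vote of $O(pdb^2\log^2(2pdb))$ members which meets $R$.
\end{theorem}
\begin{proof}
First fix $b$, and let $\eta=2^{-b-2}$. Form a matrix whose columns are the points $\theta\in[0,1]^p$ of the grid of mesh $2^{-b}$. Its rows are the pairs $(z,c)$, with $z\in\mathbf X$ on the grid of mesh $2\eta$. Consider the least margin of $\theta$ for $c$ on $\overline B(z,\eta)$. By approximating it, compute an entry in $\{0,1\}$ such that $1$ implies that it is positive, and $0$ implies that it is below $2^{-b}$. Here $\ln M\ln N=O(pdb^2)$. Let $\Psi_b$ come from Lemma \ref{lem:sparse}.

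Let $\delta(z,c)$ be the distance from $z$ to $\{x\mid(x,c)\in R\}$, capped at $1$. Let $g_\theta(R)$ be the minimum of $\delta(z,c)/\eta-1$ over the rows with entry $0$ in column $\theta$, clipped to $[0,1]$; an empty minimum counts as $1$. Put $G_b=\max_\theta g_\theta$. If $R$ is $b$-feasible, then $G_b=1$, because a grid point next to the witness has entry $1$ in every row with $\delta\leq2\eta$.

When $G_b>0$, let $\mu_b$ be the normalisation of $(g_\theta)$. For $(x,c)\in R$, take a grid point $z$ within $\eta$ of $x$. All columns in the support of $\mu_b$ have entry $1$ in row $(z,c)$. So under $\Psi_b(\mu_b)$, the members giving colour $c$ to $x$ have weight at least $3/4$.

Now let $b$ and $b'$ range over $1,2,4,\dots$, and vote with the weights
\[
\sum_b\Bigl(G_b\prod_{b'<b}(1-G_{b'})\Bigr)\Psi_b(\mu_b).
\]
A term is read as $0$ when $G_b=0$. Each term is computable, as it is computable where $G_b>0$ and has mass at most $G_b$. The total mass is at most $1$, and exceeding $1/2$ is semidecidable. If $R$ is $b_0$-feasible, the total mass is $1$ and all terms with $b\geq2b_0$ vanish. Adding up the sizes of the remaining terms gives the bound.
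\end{proof}

Composing this function with a criterion computes a learner from that criterion. The learner succeeds on every training set on which some member of the model does. The next result shows that its ensembles cannot be much smaller: in the stated range, $me$ has order $pdb^2/\log(db)$.

\begin{proposition}\label{prop:ensemble}
Let $b\geq6$, $e=\lfloor(b-4)d/2\rfloor$ and $m=\lfloor(b-2)p/\log_2(2e)\rfloor$, and assume $1\leq m<2^e$. There is a scored model such that any learner fitting every $b$-feasible training set by a vote of at most $s$ members has $s\geq me/2$.
\end{proposition}
\begin{proof}
\emph{The model.} Let $H=(\{1,\dots,e\}\times\{\pm1\})^m$. Divide $[0,1]^p$ into cubes of side $4\cdot2^{-b}$, and assign one to each $h\in H$. Let $\chi_h\geq0$ be computable, equal to $1$ within $2^{-b}$ of the centre of that cube, and zero outside its interior. We take $\varphi(\theta,x)=\sum_h\chi_h(\theta)\psi_h(x)$. Each member is then the sign of some $\psi_h$, or gives no answers.

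Divide $\mathbf X$ into cubes of side $16\cdot2^{-b}$. There are more than $m2^e$ of these, so we can assign one to each $(i,a)\in\{1,\dots,m\}\times\{\pm1\}^e$. In it, let $\tau$ be the first coordinate, measured from the centre in units of $2\cdot2^{-b}$. Within $6\cdot2^{-b}$ of the centre, put $\psi_h=\tau+\sigma a_j$, where $h_i=(j,\sigma)$. Inside a spare cube, choose distinct rational points $x_Z$ for $Z\subseteq H$, with $\psi_h(x_Z)=1$ if $h\in Z$ and $-1$ otherwise. Extend the $\psi_h$ computably to $\mathbf X$.

\emph{The training sets.} Let $v=(v_{ij})$ range over the boundary of $[-1,1]^{m\times e}$, and put
\[
t(v,i,a)=|v_i|_\infty+\min(0,\min_ja_jv_{ij})\in[0,1].
\]
On the $\tau$-axis of the cube $(i,a)$, the set $S(v)$ has a point labelled $1$ at $2-2t(v,i,a)$, and one labelled $0$ at $-2+2t(v,i,-a)$. Choose $h_i=(j,\sigma)$ with $\sigma v_{ij}=|v_i|_\infty$. Then $t(v,i,a)>0$ implies $a_j=\sigma$. So $h$ has margin at least $1$ on $S(v)$, and $S(v)$ is $b$-feasible. If $|v_i|_\infty=1$ and all $a_jv_{ij}\geq0$, then $S(v)$ and $S(-v)$ give opposite labels to the centre of the cube $(i,a)$.

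\emph{Making the weights continuous.} Let $w_v$ be weights on $H$, with at most $s$ of them nonzero, describing $L(S(v))$. Let $\mathcal W_v=\{Z\subseteq H\mid w_v(Z)>1/2\}$. The \emph{coalition} of a labelled point is the set of $h$ reproducing it. Since $Z\in\mathcal W_v$ iff $L(S(v))(x_Z)=1$, there is $r_v>0$ such that $\mathcal W_v\subseteq\mathcal W_{v'}$ for all $v'$ within $2r_v$ of $v$. Shrinking $r_v$, we may assume that all coalitions of these $S(v')$ belong to $\mathcal W_v$.

Take a finite cover by open balls $B_l=B(v^l,r_{v^l})$, in order of decreasing radius. If $B_l$ meets $B_{l'}$ and $l<l'$, then $\mathcal W_{v^l}\subseteq\mathcal W_{v^{l'}}$. For a nonempty set $F$ of indices of balls with a common point $v$, let $w_F$ be $w_{v^{\max F}}$ restricted to the intersection of the supports of the $w_{v^l}$, $l\in F$. Intersect a coalition $Z$ of $S(v)$ with these supports, one at a time and in order. At each step the result lies in the current $\mathcal W_{v^l}$, and hence in the next. So $w_F(Z)>1/2$.

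Let $\lambda_l(v)=\max(0,r_{v^l}-|v-v^l|)$. Let $w(v)$ be the average of $w_{\{l\mid\lambda_l(v)>\xi\}}$ over $\xi\in(0,\max_l\lambda_l(v))$. This is continuous in $v$, has mass at most $1$, and gives more than $1/2$ to each coalition of $S(v)$. It has at most $s$ nonzero entries, since all index sets involved contain a maximiser of $\lambda_l(v)$.

A Vandermonde matrix maps vectors with at most $s$ nonzero entries injectively to $\R^{2s}$. If $2s<me$, the Borsuk--Ulam theorem thus gives $v$ with $w(v)=w(-v)$. Two disjoint coalitions then both have weight above $1/2$, which is impossible.
\end{proof}

\paragraph*{Sparse mixtures in the literature}
Without continuity, $O(\log M)$ entries suffice in Lemma \ref{lem:sparse}, by Maurey's sampling argument \cite{althofer}. The product $\log M\log N$ is already known for related invariants. Frick et al.\ \cite{frick} bound the $\mathbb Z/2$-index of a complex by such a product, and their trace estimate was our starting point for the lemma. Zhang \cite{zhang} gives sharp bounds of this form for list replicability. We do not improve on either; the lemma supplies what a learner needs, namely a computable approximation of every mixture by few of the original columns. Passing from covering numbers to continuous approximation is done for Hilbert spaces in \cite{cohen}. Conditioning on samples is the technique of \cite{raghavendra}. Joins of spheres, as in Proposition \ref{prop:ensemble}, are used in \cite{spherical}.

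\section{Musings on the hypotheses}
\label{sec:musings}

\paragraph*{Tameness and close points}
For $S\in\mathcal D_n$, let $\sigma$ be the least distance between its points. Consider the closed dyadic cubes which contain a given training point and have diameter in $[\sigma/20,\sigma/10]$. Triple each about its centre, intersect the interiors, and colour the result with the label of the point. This defines a learner fitting all of $\mathcal D_n$, since it is semidecidable that a cube does not qualify, and all but finitely many can be ruled out at once.

This learner has countably many values, which a single real number can index. So Theorem \ref{theo:main} needs tameness. On a compact subset of $\mathcal D_n$ it has finitely many values, and these form a tame model of dimension $0$. So the hard training sets must depend on the model, unlike those in a Borsuk--Ulam argument for continuous parameters.

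\paragraph*{The input space and the colours}
A definable set of dimension $d$ contains a cell definably homeomorphic to $\R^d$. Theorems \ref{theo:main} and \ref{theo:outcomes} therefore hold on any input space definable in the structure of the model, with $d$ its intrinsic dimension. They also hold with more colours, as the extra ones can be read as $\bot$. We do count $\bot$ on a training point as a failure, since otherwise a learner could decline every query.

\paragraph*{Randomness}
Suppose that a randomised algorithm returns a classifier $L(S)$ with probability above $1/2$, on every name of $S$. Then $L(S)(x)=c$ iff evaluating its output at $x$ prints $c$ with probability above $1/2$. This is semidecidable, by enumerating finite sequences of coin tosses. So $L$ is a learner, and Theorem \ref{theo:main} applies unchanged.

\section{Future work}

Our bounds for $P_1$ differ by one parameter, and those for $P_r$ by a constant factor. It would be good to know the exact values, and to close the logarithmic gap in Section \ref{sec:criteria}.

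A larger question would join the two halves of this paper. Does every tame model with $p$ parameters extend to one with $O(pd)$ parameters, in which a learner fits all training sets that the original model can fit? Theorem \ref{theo:main} shows that the factor $d$ would be optimal. We have not been able to prove that it suffices.

\end{document}
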